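\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{Lemma}[theorem]{Lemma}
\newtheorem{Proposition}[theorem]{Proposition}
\newtheorem{Corollary}[theorem]{Corollary}
\newtheorem{Definition}[theorem]{Definition}
\newtheorem{Remark}[theorem]{Remark}
\newtheorem{Example}[theorem]{Example}
\newtheorem{Assumption}[theorem]{Assumption}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Vf{V^{\mathrm f}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cL{\mathcal{L}}
\def\cW{\mathcal{W}}
\def\eps{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Sharp growth thresholds for terminal costs in pre-dissipative receding horizon control with bounded noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Terminal costs can stabilize receding horizon control of strictly pre-dissipative problems, and the negative required supply has been proposed as their lower limit. We show that noise raises this limit, and we compute by how much. For controllable linear quadratic problems with an antistabilizing Riccati solution and bounded i.i.d.\ noise, the threshold for semiglobal practical asymptotic stability lies $c^\star\log\|x\|$ above the negative required supply. The constant $c^\star$ is given by a trace formula involving a chain of Riccati solutions. For the existence of bounded invariant sets, we extend the formula to nonconvex costs that are quadratic at infinity, and we find a $\log\log\|x\|$ threshold for minimum energy control of fully actuated systems with superlinear power growth. The behavior exactly at the thresholds is left open.
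\end{abstract}

\section{Introduction}

Receding horizon control, or model predictive control (MPC), generates a feedback by repeatedly solving an optimal control problem over $N$ steps. For economic stage costs, its stability is usually derived from strict dissipativity with a storage function $\lambda$ that is bounded from below \cite{Gr13,GP17}. If this lower bound is dropped, the problem is called strictly pre-dissipative \cite{GG18}, and the closed loop can be unstable for every $N$. Minimum energy control of an unstable plant is the basic instance. Gr\"une and Zanon \cite{GZ} showed that, under technical assumptions, a terminal cost $\Vf$ restores practical stability if $\Vf+\lambda$ is bounded from below. The largest storage function is Willems' required supply \cite{Wi72}, and they conjectured that its negative is also a necessary lower bound for $\Vf$. The deterministic linear quadratic case is studied in \cite{ZG}.

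For stochastic systems, stability of economic MPC has been derived from stochastic dissipativity and turnpike properties \cite{SOFBG,SSOBFG}. The underlying value iteration has been analyzed for near-monotone costs \cite{ABK}, and it is known that its initialization matters \cite{CM}. These works give sufficient conditions. They do not answer the following question: How large must a terminal cost be in order to stabilize a pre-dissipative problem in the presence of noise?

For linear quadratic problems, certainty equivalence suggests that noise plays no role. We will see that this is true only as long as the terminal cost is quadratic. Let the noise be i.i.d., bounded and centered, with covariance $\Sigma$. Assume that the system is controllable and that the Riccati equation has an antistabilizing solution $P_-$, so that $\lambda_{rs}(x)=-x^\top P_-x$ is the (non-strict) required supply. Let $\chi_1<\dots<\chi_s$ be the growth exponents of the antistable closed loop. Releasing its modes in this order leads from the stabilizing solution $P_0$ through a chain of Riccati solutions $P_0\succeq\dots\succeq P_s=P_-$. We prove that the threshold for semiglobal practical asymptotic stability is $-\lambda_{rs}(x)+c^\star\log\|x\|$, where
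\begin{equation}\label{eq:formula}
 c^\star=\sum_{j=1}^{s}\frac{\tr\big((P_{j-1}-P_j)\Sigma\big)}{\chi_j}.
\end{equation}
More precisely, let $\Vf+\lambda_{rs}$ be continuous and bounded from below. Then $\Vf$ stabilizes if the lower limit of $(\Vf+\lambda_{rs})/\log\|x\|$ at infinity exceeds $c^\star$, and it does not if the upper limit is below $c^\star$. The formula has a simple reading. A prediction that ends at distance $\|x\|$ can leave the $j$th group of modes uncontrolled during its last $\log\|x\|/\chi_j$ steps, and in each of these steps it saves the effort of rejecting the noise in that group. The terminal cost must outweigh all these savings together.

Sufficiency follows from a criterion for general nonlinear systems. Under controllability and growth assumptions, it shows that the dissipation inequality is needed only in expectation and only outside a compact set. This lets us treat two classes of nonlinear problems with no dissipativity assumption on bounded sets: problems that are linear quadratic at infinity, and minimum energy problems for fully actuated systems with superlinear power growth. The second class contains the nonlinear example of \cite{GZ}. For both we find the exact threshold for the existence of bounded invariant sets. It is also the threshold for practical asymptotic stability whenever the infinite horizon optimal feedback is stable in the sense of Assumption~\ref{as:iss}. Finally, for linear quadratic problems and terminal costs for which the above limit exists, we show that the sufficient condition of \cite{GZ} is necessary for stability under small noise.

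Our nonlinear criterion combines the rotation argument of \cite{GZ} with the idea of near-monotonicity \cite{ABK}, and the step from boundedness to stability is a turnpike argument in the spirit of \cite{Gr13}. The description of Riccati solutions by invariant subspaces is classical \cite{Wi71,LR}. The main new tool is an inductive construction of storage functions along the chain $P_j$, which was suggested by the role of subsystem thresholds in Agmon's decay estimates \cite{Ag}. The closest phenomenon known to us is that power tails of the initial law select the quasi-stationary limit of a scalar Ornstein--Uhlenbeck process \cite{LSM}.

Section~\ref{sec:problem} introduces the control scheme and the stability notions. Section~\ref{sec:results} states and proves the results, Section~\ref{sec:example} applies them to examples, and Section~\ref{sec:conclusion} concludes.

\section{Problem Statement}\label{sec:problem}

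\subsection{Stochastic receding horizon control}

We study systems
\begin{equation}\label{eq:sys}
 x_{k+1}=f(x_k,u_k,w_k)
\end{equation}
with $x_k\in\R^{n_x}$, $u_k\in\R^{n_u}$ and i.i.d.\ noise $w_k$ with compact support $\cW$. We write $x^+=f(x,u,w)$. The map $f$, the stage cost $\ell$ and the terminal cost $\Vf$ are continuous. We assume that $\|x^+\|\to\infty$ as $\|u\|\to\infty$, uniformly for bounded $x$ and $w\in\cW$. Thus bounded states imply bounded controls.

A \emph{process} from $x$ is a solution of \eqref{eq:sys} with $x_0=x$ in which each $u_k$ is a bounded measurable function of $w_0,\dots,w_{k-1}$. It is called \emph{bounded} if all its states lie in one bounded set. The optimal value function is
\begin{equation}\label{eq:ocp}
 V_N(x)=\inf\,\E\Big[\sum_{k=0}^{N-1}\ell(x_k,u_k)+\Vf(x_N)\Big],
\end{equation}
where the infimum is over all processes from $x$. There are no state or terminal constraints. We assume that $V_N$ is continuous and that
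\begin{equation}\label{eq:dp}
 V_N(x)=\min_u\big\{\ell(x,u)+\E V_{N-1}(x^+)\big\}
\end{equation}
with locally bounded minimizers. By induction on $N$, this holds if $\ell$ and $\Vf$ are bounded from below and $\ell\to\infty$ as $\|u\|\to\infty$, uniformly for bounded $x$. After a rotation, this is the case in all three theorems below.

We fix arbitrary measurable minimizers $\mu_N(x)$ in \eqref{eq:dp}. The \emph{optimal process} uses $u_k=\mu_{N-k}(x_k)$, while the MPC closed loop is
\begin{equation}\label{eq:cl}
 \hat x_{j+1}=f(\hat x_j,\mu_N(\hat x_j),w_j).
\end{equation}
The role of the optimal steady-state cost is taken by
\[
 \ell^\star:=\inf\,\limsup_{t\to\infty}\frac1t\,\E\sum_{k=0}^{t-1}\ell(x_k,u_k),
\]
where the infimum is over all bounded processes. Throughout, we assume that $\ell^\star$ is finite and that the system is controllable in the following sense.

\begin{Assumption}\label{as:ctrl}
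There is $p\ge1$ such that for each $r>0$ there is $\omega_r\in\mathcal K$ with the following property. If $\|x\|,\|x'\|\le r$, then for each process from $x$ there is a process from $x'$ with $x'_p=x_p$ and
\[
 \|x'_k-x_k\|+\|u'_k-u_k\|\le\omega_r(\|x-x'\|),\quad 0\le k<p.
\]
\end{Assumption}

We say that the second process \emph{merges} with the first, and we let the two coincide from time $p$ on. The assumption holds with $p=n_x$ for controllable linear systems with additive noise, and with $p=1$ for $x^+=g(x)+u+w$.

\subsection{Stability notions}

In a pre-dissipative problem, the first task of the terminal cost is to replace compact state constraints.

\begin{Definition}
A set $\cB$ is \emph{invariant for long horizons} if there is $N_0$ such that $f(x,\mu_N(x),w)\in\cB$ for all $x\in\cB$, $w\in\cW$ and $N>N_0$. The terminal cost is \emph{confining} if every bounded set is contained in a bounded set that is invariant for long horizons.
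\end{Definition}

For asymptotic stability we need a substitute for the optimal equilibrium. The next assumption provides one. It does not involve $\Vf$, and it is imposed only where we say so.

\begin{Assumption}\label{as:iss}
There are a continuous function $h$, a measurable feedback $\mu^\star$ and a nonempty compact set $\cA$, invariant under $\mu^\star$ for all $w\in\cW$, such that
\[
 L^\star(x,u):=\ell(x,u)-\ell^\star+\E h(x^+)-h(x)\ge0,
\]
with equality for $u=\mu^\star(x)$. Moreover, there are $\beta\in\mathcal{KL}$ and $\alpha\in\mathcal K$ such that, for $k\ge1$,
\begin{equation}\label{eq:iss}
 \|x_k-x_k^\star\|\le\beta(\|x_0-x^\star_0\|,k)+\alpha\big(\max_{i<k}L^\star(x_i,u_i)\big)
\end{equation}
for every trajectory $(x_k,u_k)$ and every trajectory $x_k^\star$ in $\cA$ generated by $\mu^\star$ and the same noise sequence.
\end{Assumption}

\begin{Definition}\label{def:stab}
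Under Assumption~\ref{as:iss}, the terminal cost is \emph{stabilizing} if there are $\hat\beta\in\mathcal{KL}$, $\Delta(N)\to\infty$ and $\delta(N)\to0$ such that, for all sufficiently large $N$,
\begin{equation}\label{eq:spas}
 \|\hat x_j-x_j^\star\|\le\hat\beta(\|\hat x_0-x_0^\star\|,j)+\delta(N)
\end{equation}
holds for all $j\ge1$, all noise sequences in $\cW$, all $x_0^\star\in\cA$ and all $\|\hat x_0\|\le\Delta(N)$.
\end{Definition}

Without noise and with $\cA$ a single point, this is semiglobal practical asymptotic stability as in \cite{GZ}. The following example indicates why noise matters.

\begin{Example}\label{ex:scalar}
We add centered noise of variance $\sigma^2$ to the scalar example of \cite{GZ}, i.e., we take $x^+=2x+u+w$ and $\ell(x,u)=u^2$. Keeping the state bounded costs $\ell^\star=3\sigma^2$ per step. With $\Vf(x)=a\log(1+x^2)$, the control $u\equiv0$ has total cost at most $2aN\log2+O(1)$. If $0<2a\log2<3\sigma^2$, then long predictions prefer to diverge, although $\Vf$ is radially unbounded.
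\end{Example}

\section{Main results}\label{sec:results}

In the proofs, $C$ denotes constants that may change from line to line and never depend on $N$. We first record the stochastic form of the usual rotation, cf.\ \cite{GZ}.

\begin{Lemma}\label{lem:rot}
For a continuous function $\lambda$ and $\gamma\in\R$, let
\begin{equation}\label{eq:rot}
 L(x,u):=\ell(x,u)-\gamma+\lambda(x)-\E\lambda(x^+).
\end{equation}
The problem with stage cost $L$ and terminal cost $\Vf+\lambda$ has the same minimizers as \eqref{eq:ocp}. Its value function is $V_N+\lambda-N\gamma$, and its optimal average cost is $\ell^\star-\gamma$.
\end{Lemma}
\begin{IEEEproof}
Since $w_k$ is independent of $(x_k,u_k)$, every process satisfies $\E\sum_{k<t}L=\E\sum_{k<t}\ell-t\gamma+\lambda(x_0)-\E\lambda(x_t)$.
\end{IEEEproof}

\subsection{Confinement, stability and the growth of $V_N$}

Merging with a nearly optimal bounded process shows that
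\begin{equation}\label{eq:limsup}
 \limsup_{N\to\infty}\frac1N\sup_{x\in\cB}V_N(x)\le\ell^\star
\end{equation}
for every bounded set $\cB$. Both of our stability notions require equality.

\begin{Proposition}\label{prop:growth}
(i) If $\Vf$ is confining, then $V_N/N\to\ell^\star$ uniformly on bounded sets. If in addition Assumption~\ref{as:iss} holds, then $\Vf$ is stabilizing.

(ii) If \eqref{eq:limsup} is strict for every bounded $\cB$, then no nonempty bounded set is invariant for long horizons. If in addition Assumption~\ref{as:iss} holds, then $\Vf$ is not stabilizing.
\end{Proposition}
\begin{IEEEproof}
\emph{Step 1: Equicontinuity.} Let $\Vf$ be confining or stabilizing. Then, for bounded $x$ and all large $N$, the successors $f(x,\mu_N(x),w)$ are bounded independently of $N$. Hence so are the first $p$ states and controls of the optimal process. We merge with this process and use the uniform continuity of $\ell$ on compact sets. For each bounded set this gives $\omega\in\mathcal K$ such that
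\begin{equation}\label{eq:equi}
 |V_N(x)-V_N(x')|\le\omega(\|x-x'\|)
\end{equation}
on this set for all large $N$. Under Assumption~\ref{as:iss}, the same is true for $W_N:=V_N-h-N\ell^\star$, which is the value function for the stage cost $L^\star$.

\emph{Step 2: Growth.} Let $\cB\neq\emptyset$ be bounded and invariant for $N>N_0$. Applying $\mu_N,\dots,\mu_{N_0+1}$ periodically gives a bounded process. Its expected cost per period is at most $\sup_\cB V_N-\inf_\cB V_{N_0}$. Therefore
\[
 \sup\nolimits_\cB V_N\ge(N-N_0)\ell^\star+\inf\nolimits_\cB V_{N_0}.
\]
This proves the first claim of (ii). Together with \eqref{eq:limsup} and \eqref{eq:equi} it proves the first claim of (i).

\emph{Step 3: Second claim of (i).} Take $\cB$ as in Step 2 and $x\in\cB$. Let $(x_k,u_k)$ be the optimal process from $x$, and let $\tilde x_k$ be the process from $x$ under $\mu^\star$. By invariance and \eqref{eq:iss}, for $k\le N-N_0$ both stay in a ball that contains $\cA$ and does not depend on $x$ or $N$. Let $d$ be its diameter. We increase $N_0$ so that the $W_k$ with $k\ge N_0$ have a common modulus $\omega$ on this ball. For $1\le t\le N-N_0$, dynamic programming gives
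\[
 \E\Big[\sum_{k<t}L^\star(x_k,u_k)+W_{N-t}(x_t)\Big]\le\E W_{N-t}(\tilde x_t),
\]
and thus
\begin{equation}\label{eq:turn}
 L^\star(x,\mu_N(x))\le\E\sum_{k<t}L^\star(x_k,u_k)\le\E\,\omega(\|x_t-\tilde x_t\|).
\end{equation}
For $t=N-N_0$ this bounds the expected sum by $\omega(d)$. Given $T\ge1$, there is therefore a $t\in[T,N-N_0]$ for which $Z:=\sum_{k=t-T}^{t-1}L^\star(x_k,u_k)$ satisfies $\E Z\le\omega(d)/\lfloor(N-N_0)/T\rfloor$. Applying \eqref{eq:iss} to both processes on these $T$ steps yields
\[
 \|x_t-\tilde x_t\|\le\min\{d,\,2\beta(d,T)+\alpha(Z)\}.
\]
We insert this into \eqref{eq:turn}, use Markov's inequality, and let first $N$ and then $T$ tend to infinity. This shows that $\eps_N:=\sup_\cB L^\star(x,\mu_N(x))\to0$. The closed loop stays in $\cB$, so \eqref{eq:iss} gives \eqref{eq:spas} for $\hat x_0\in\cB$ with $\hat\beta=\beta$ and $\delta(N)=\alpha(\eps_N)$. A diagonal argument over increasing sets $\cB$ yields $\Delta(N)\to\infty$.

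\emph{Step 4: Second claim of (ii).} Suppose that $\Vf$ is stabilizing. For $x\in\cA$, inequality \eqref{eq:spas} with $\hat x_0=x_0^\star=x$ shows that the successors under $\mu_N$ and $\mu^\star$ differ by at most $\delta(N)$. Since $L^\star\ge0$, Step 1 gives
\[
 \min\nolimits_\cA W_N\ge\min\nolimits_\cA W_{N-1}-\omega(\delta(N))
\]
for large $N$. Hence $\min_\cA V_N\ge N\ell^\star-o(N)$, and \eqref{eq:limsup} is not strict for $\cB=\cA$.
\end{IEEEproof}

\subsection{A sufficient condition for nonlinear problems}

Our structural assumption concerns large states only.

\begin{Assumption}\label{as:struct}
There are a continuous function $\lambda$ and numbers $\gamma>\ell^\star$, $\eta>0$ and $R>0$ such that $\Vf+\lambda$ is bounded from below and the rotated cost \eqref{eq:rot} satisfies $L(x,u)\ge\eta$ for all $u$ and all $\|x\|\ge R$.
\end{Assumption}

We complement it by growth conditions on $L$.

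\begin{Assumption}\label{as:tech}
(a) $L\to\infty$ as $\|u\|\to\infty$, uniformly for bounded $x$; hence $L\ge-b$ for some $b>0$. For each $r>0$ there is $C_r$ with $L(x',u')\le C_r(1+|L(x,u)|)$ whenever $\|x-x'\|+\|u-u'\|\le r$.

Moreover, there are continuous functions $\underline H,\overline H$, a norm $|\cdot|_\diamond$ and $\rho\in(0,1)$ with the following properties.

(b) $\underline H(x)\le L(x,u)+\underline H(x^+)$ for all $\|x\|\ge R$, all $u$ and all $w\in\cW$.

(c) From each $x$ there is a process with $\|x_T\|\le R$ and $\E\sum_{k<T}(L(x_k,u_k)+b)\le\overline H(x)$, where $T=T(x)$ is deterministic and bounded on bounded sets.

(d) For each $C$ there is $C'$ such that the inequality $L(x,u)+\min_{w\in\cW}\underline H(x^+)\le\overline H(x)+C$ implies $|x^+|_\diamond\le\rho|x|_\diamond+C'$ for all $w\in\cW$.
\end{Assumption}

Here $\underline H$ and $\overline H$ estimate the cost of returning to the ball of radius $R$, and (d) says that nearly optimal returns move inwards. We will verify the assumption in both applications.

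\begin{theorem}\label{thm:general}
Let Assumptions~\ref{as:struct} and \ref{as:tech} hold. Then there are $C'$ and $\Delta(N)\to\infty$ such that, for all large $N$,
\begin{equation}\label{eq:contr}
 |f(x,\mu_N(x),w)|_\diamond\le\rho|x|_\diamond+C'
\end{equation}
for all $\|x\|\le\Delta(N)$ and $w\in\cW$. In particular, $\Vf$ is confining.
\end{theorem}
\begin{IEEEproof}
Let $U_N=V_N+\lambda-N\gamma$ be the rotated value function, let $\cB_R=\{\|x\|\le R\}$, and set
\[
 m_N:=\min_{0\le k\le N}\ \inf_x U_k(x).
\]
Since $L\ge-b$, these numbers are finite and $m_{N-1}-b\le m_N\le m_{N-1}$.

\emph{Step 1: Lower bound.} With $C_0:=\max_{\cB_R}\underline H$ we claim that
\begin{equation}\label{eq:lower}
 U_N(x)\ge m_N+\min\{\underline H(x)-C_0,\,\eta N\}.
\end{equation}
This is clear if $N=0$ or $x\in\cB_R$. Otherwise, induction, (b) and $L\ge\eta$ give, for all $u$ and $w$,
\begin{align*}
 &L(x,u)+U_{N-1}(x^+)\\
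 &\ge m_{N-1}+L(x,u)+\min\{\underline H(x^+)-C_0,\,\eta(N-1)\}\\
 &\ge m_N+\min\{\underline H(x)-C_0,\,\eta N\}.
\end{align*}
Taking the expectation and minimizing over $u$ proves \eqref{eq:lower}.

\emph{Step 2: Upper bound on $\cB_R$.} Since $\gamma>\ell^\star$, there is a bounded process with $\sup_t\E\sum_{k<t}L<\infty$. Merging with it, we obtain a ball $\cB'\supseteq\cB_R$ with
\begin{equation}\label{eq:wait}
 \max\nolimits_{\cB_R}U_N\le C+\max\nolimits_{\cB'}U_k\quad\text{for all }k\le N.
\end{equation}
Choose $k\le N$ with $\inf U_k=m_N$. We show that $\max_{\cB'}U_k\le m_N+C$. For the finitely many $k<p$ this holds by continuity. Let $k\ge p$. Outside $\cB_R$ we have $U_k\ge m_N+\eta$, so $U_k$ attains the value $m_N$ at a point of $\cB_R$. The optimal process from this point satisfies
\[
 \E\sum_{i<p}L(x_i,u_i)+\E U_{k-p}(x_p)=m_N.
\]
From $U_{k-p}\ge m_N$ and $L\ge-b$ we get $\E\sum_{i<p}|L|\le2pb$ and $\E U_{k-p}(x_p)\le m_N+pb$. By (a), merging with this process from any point of $\cB'$ has expected cost at most $C$ in the first $p$ steps. This proves the bound on $\cB'$, and \eqref{eq:wait} gives $U_N\le m_N+C_1$ on $\cB_R$, with $C_1$ independent of $N$.

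\emph{Step 3: Conclusion.} For $N\ge T=T(x)$, condition (c) and Step 2 yield
\[
 U_N(x)\le\overline H(x)-bT+m_{N-T}+C_1\le m_N+\overline H(x)+C_1.
\]
Let $u=\mu_N(x)$. For some $w\in\cW$ we have $L(x,u)+U_{N-1}(x^+)\le U_N(x)$. For this $w$, \eqref{eq:lower} and $m_N\le m_{N-1}$ give
\[
 L(x,u)+\min\{\underline H(x^+)-C_0,\,\eta(N-1)\}\le\overline H(x)+C_1.
\]
If $\eta(N-1)>\overline H(x)+C_1+b$, the minimum must be the first term, and (d) gives \eqref{eq:contr}. On any bounded set, both conditions on $N$ hold for all large $N$. Finally, by \eqref{eq:contr} every $|\cdot|_\diamond$-ball around $0$ of radius at least $C'/(1-\rho)$ is invariant for long horizons.
\end{IEEEproof}

\subsection{Results for problems that are linear quadratic at infinity}

We now show that Assumption~\ref{as:struct} is sharp for the following class, and we compute the resulting threshold.

\begin{Assumption}\label{as:lq}
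(a) $x^+=A_0x+B_0u+w$, where $(A_0,B_0)$ is controllable, $B_0$ has full column rank, $\E w=0$ and $\E ww^\top=\Sigma$.

(b) $\ell=\ell_0+\tilde\ell$, where $\ell_0$ is a possibly indefinite quadratic form whose Riccati equation has an antistabilizing solution $P_-$. By this we mean that $P_-$ is symmetric and that, with $z=A_0x+B_0u$,
\[
 \ell_0(x,u)+z^\top P_-z-x^\top P_-x=\|M(u+Kx)\|^2,
\]
where $M$ is invertible and all eigenvalues of $A:=A_0-B_0K$ have modulus greater than one.

(c) $|\tilde\ell(x,u)|\le\theta(x)(1+\|M(u+Kx)\|)$ for a bounded function $\theta$ with $\theta(x)\to0$ as $\|x\|\to\infty$.
\end{Assumption}

\begin{Remark}
(i) Given (a), part (b) holds if the noise-free problem for $\ell_0$ has a quadratic storage function with positive definite rotated cost and its stabilizing Riccati feedback has an invertible closed-loop matrix $F$. Indeed, rotation with the stabilizing solution and a change of input give $z=Fx+\hat Bv$ with cost $\|v\|^2$. If the controllability Gramian is normalized to $I$, the rows of $[F\ \hat B]$ are orthonormal and extend to an orthogonal map $(x,v)\mapsto(z,y)$. Then $\|v\|^2+\|x\|^2-\|z\|^2=\|y\|^2$, and $y=0$ implies $x=F^\top z$. Thus $x=y=0$ implies $v=0$, and (b) holds with $M(u+Kx)=y$ and $A=F^{-\top}$.

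(ii) The term $\tilde\ell$ need not be small, smooth or convex. After a change of input it also covers dynamics $x^+=A_0x+B_0(u+g(x))+w$ with continuous, compactly supported $g$.
\end{Remark}

The required supply for $\ell_0$, i.e., the infimal cost of steering the noise-free system from $0$ to $x$, is
\[
 \lambda_{rs}(x)=-x^\top P_-x.
\]
This follows from (b), since one can steer to $A^{-k}x$ with $k$ large and then apply $u=-Kx$. Unlike in \cite{GZ}, no strictness term is subtracted from the supply rate here.

Let $B:=B_0M^{-1}$ and $Y:=\sum_{k\ge1}A^{-k}BB^\top(A^{-k})^\top\succ0$. Let $0<\chi_1<\dots<\chi_s$ be the distinct logarithms of the moduli of the eigenvalues of $A$. Let $E_j$ be the real spectral subspace belonging to $\chi_1,\dots,\chi_j$, with $E_0=\{0\}$. For $0\le j\le s$ we define a symmetric matrix $P_j$ and numbers $e_j$, $c_j$ by
\begin{gather*}
 x^\top P_jx=x^\top P_-x+\min_{\xi\in E_j}(x-\xi)^\top Y^{-1}(x-\xi),\\
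 e_j:=\tr(P_j\Sigma),\qquad c_j:=\sum_{i=j+1}^{s}\frac{e_{i-1}-e_i}{\chi_i}.
\end{gather*}
Identity \eqref{eq:id} below shows that each $P_j$ solves the Riccati equation and that $P_0$ is the stabilizing solution.

\begin{theorem}\label{thm:lq}
Let Assumption~\ref{as:lq} hold and let $G:=\Vf+\lambda_{rs}$ be bounded from below. Denote by $\underline c$ and $\overline c$ the lower and upper limit of $G(x)/\log\|x\|$ as $\|x\|\to\infty$, and set
\begin{equation}\label{eq:cstar}
 c^\star:=\max_{1\le i\le s}\Big\{c_i+\frac{\ell^\star-e_i}{\chi_i}\Big\}.
\end{equation}
(i) If $\underline c>c^\star$, then \eqref{eq:contr} holds and $\Vf$ is confining.

\noindent(ii) If $\overline c<c^\star$, then no nonempty bounded set is invariant for long horizons.

\noindent(iii) If $\underline c=\overline c=c<\infty$, then $V_N/N\to\min\{\ell^\star,\Gamma(c)\}$ uniformly on bounded sets, where
\[
 \Gamma(c):=\min_{1\le i\le s}\{e_i+\chi_i(c-c_i)\}.
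\]
Under Assumption~\ref{as:iss}, $\Vf$ is stabilizing in case (i) and not stabilizing in case (ii). If $\tilde\ell=0$, then Assumption~\ref{as:iss} holds, $\ell^\star=e_0$, and $c^\star=c_0$ is given by \eqref{eq:formula}.
\end{theorem}

For the proof we pass to a normal form. We rotate with $\lambda_{rs}$ and $\gamma=e_s$, use $M(u+Kx)$ as the new input, again called $u$, and choose state coordinates with $Y=I$. This shifts $\ell^\star$, $\Gamma$ and all $e_j$ by the same constant and leaves $\underline c$, $\overline c$ and $c^\star$ unchanged. Now $e_s=0$, the terminal cost is $G$, and
\begin{gather*}
 x^+=z+w,\quad z=Ax+Bu,\quad \ell=\|u\|^2+\tilde\ell,\\
 AA^\top=I+BB^\top.
\end{gather*}
The matrix $F:=A^{-\top}$ is Schur stable and $\|F\|\le1$. With $v:=u+B^\top Fx$, expanding the squares gives
\begin{equation}\label{eq:id}
\begin{gathered}
 z=Fx+Bv,\\
 \|u\|^2+\|z\|^2-\|x\|^2=\|v\|^2+\|Bv\|^2.
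\end{gathered}
\end{equation}
In particular, $v=0$ gives a bounded process, and $\ell^\star$ is finite.

Let $\Pi_j$ be the orthogonal projection onto $E_j^\perp$ and let $Q_j(x):=\|\Pi_jx\|^2$, so that $e_j=\E Q_j(w)$. As $E_j$ is $A$-invariant, $\xi=\Pi_jx$ obeys
\[
 \xi^+=A_j\xi+B_ju+\Pi_jw,
\]
where $A_j:=\Pi_jA|_{E_j^\perp}$ and $B_j:=\Pi_jB$. (From here on, $A_0$ and $B_0$ stand for $A$ and $B$.) For $j<s$, the smallest modulus of an eigenvalue of $A_j$ is $\exp(\chi_{j+1})$, and $A_jA_j^\top=I+B_jB_j^\top$. Hence \eqref{eq:id} holds for each of these subsystems. With the notation
\[
 \cL S(x,u):=\|u\|^2+\E S(x^+)-S(x)
\]
we obtain
\begin{equation}\label{eq:sub}
 \cL Q_j\ge e_j,\qquad 0\le j\le s.
\end{equation}
Equality holds for the feedback $\nu_j(x):=-B_j^\top A_j^{-\top}\Pi_jx$, with $\nu_s:=0$. Under this feedback $\Pi_jx$ has the Schur stable closed-loop matrix $A_j^{-\top}$.

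The first lemma is the core of the proof. It produces storage functions of minimal growth.

\begin{Lemma}\label{lem:storage}
Let $\gamma_0\in\R$ and, for $1\le j\le s$, put $\gamma_j:=\min\{\gamma_0,e_j\}$ and $\kappa_j:=(\gamma_{j-1}-\gamma_j)/\chi_j\ge0$. For each $\eps>0$ there is a continuous function $S$ with
\begin{gather}
 S(x)\le(\kappa_1+\dots+\kappa_s)\log(1+\|x\|)+C,\label{eq:S1}\\
 |S(x^+)-S(x)|\le C(1+\|u\|),\label{eq:S2}
\end{gather}
such that $\cL S(x,u)\ge\gamma_0-3s\eps$ for all $u$ and all sufficiently large $\|x\|$.
\end{Lemma}
\begin{IEEEproof}
The spectral radius of $A_{j-1}^{-1}$ is $\exp(-\chi_j)$. So there is a norm $|\cdot|_j$ on $E_{j-1}^\perp$ with
\[
 \kappa_j\log\big(|A_{j-1}\xi|_j/|\xi|_j\big)\ge\kappa_j\chi_j-\eps\quad\text{for }\xi\ne0.
\]
Let $\phi_j(x):=\log(1+|\Pi_{j-1}x|_j)$. Each $\phi_j$ satisfies \eqref{eq:S2}, because $A_{j-1}$ is invertible, $\phi_j$ is Lipschitz and $w$ is bounded. If $u$ ranges in a bounded set and $\|\Pi_{j-1}x\|$ is sufficiently large, then
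\begin{equation}\label{eq:gain}
 \kappa_j\big(\phi_j(x^+)-\phi_j(x)\big)\ge\gamma_{j-1}-\gamma_j-2\eps.
\end{equation}

For $j=s,\dots,1$ we construct continuous functions $S_j$ of $\Pi_jx$ such that $S_j-\sum_{i>j}\kappa_i\phi_i$ is bounded and
\begin{equation}\label{eq:ind}
 \cL S_j\ge\gamma_j-3(s-j)\eps\quad\text{everywhere.}
\end{equation}
We start with $S_s=0$. Given $S_j$, let $S:=S_j+\kappa_j\phi_j$. This is a function of $\xi=\Pi_{j-1}x$, and it satisfies \eqref{eq:S2}. Hence $\cL S\to\infty$ as $\|u\|\to\infty$, uniformly in $x$. For bounded $u$ we use \eqref{eq:gain} and \eqref{eq:ind}. It follows that
\begin{equation}\label{eq:out}
 \cL S\ge a:=\gamma_{j-1}-3(s-j)\eps-2\eps
\end{equation}
outside a bounded set $\mathcal Z$ of pairs $(\xi,u)$. If $j=1$, then $\xi=x$ and $S$ is the function claimed in the lemma.

If $j>1$, we must repair \eqref{eq:out} on $\mathcal Z$ while changing $S$ only by a bounded amount. By \eqref{eq:sub}, $\cL Q_{j-1}\ge e_{j-1}\ge a$ everywhere, so we interpolate between $Q_{j-1}$ and $S$. For $T\ge1$ and $\delta>0$ define a $C^1$ function $\varphi$ by $\varphi(t)=t$ for $t\le T$ and
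\[
 \varphi'(t)=\max\{0,\,1-\delta\log(t/T)\}\quad\text{for }t\ge T.
\]
It is concave and bounded from above. Put
\[
 D:=Q_{j-1}-S,\qquad S_{j-1}:=S+\varphi(D).
\]
Since $D$ is bounded from below, $\varphi(D)$ is bounded. Fix $(x,u)$ and let $\bar D:=\E D(x^+)$ and $J:=\varphi(\bar D)-\E\varphi(D(x^+))$. Concavity gives
\begin{align*}
 \varphi(\bar D)-\varphi(D(x))&\ge\varphi'(\bar D)\,(\bar D-D(x))\\
 &=\varphi'(\bar D)\,(\cL Q_{j-1}-\cL S),
\end{align*}
and therefore
\[
 \cL S_{j-1}\ge(1-\varphi'(\bar D))\,\cL S+\varphi'(\bar D)\,\cL Q_{j-1}-J.
\]
We choose $T$ so large that $\bar D\le T$, and thus $\varphi'(\bar D)=1$, on $\mathcal Z$. As $0\le\varphi'\le1$, we obtain $\cL S_{j-1}\ge a-J$ everywhere.

It remains to estimate $J$. With $\zeta:=\|\Pi_{j-1}z\|$, all values $D(x^+)$, $w\in\cW$, lie in an interval
\[
 \mathcal I=\{t:\ |t-\zeta^2|\le C(1+\zeta)\}.
\]
Every $t\in\mathcal I$ with $t\ge1$ satisfies $(1+\zeta)^2\le Ct$. Moreover, $\varphi'$ is Lipschitz, with $\varphi''=0$ on $t<1$ and $|\varphi''(t)|\le\delta/t$ for almost all $t\ge1$. Thus $|\varphi''|\le C\delta(1+\zeta)^{-2}$ almost everywhere on $\mathcal I$. Taylor's formula at $\bar D$ gives $J\le C\delta$, where $C$ does not depend on $x$, $u$, $T$ or $\delta$. Choosing $\delta\le\eps/C$ proves \eqref{eq:ind} for $j-1$.
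\end{IEEEproof}

The second lemma gives the matching upper bound. It releases the modes one group after the other, timed so that they reach the same size at the end of the horizon.

\begin{Lemma}\label{lem:escape}
If $\overline c<\infty$, then every bounded set $\cB$ satisfies $\limsup_N\frac1N\sup_\cB V_N\le\Gamma(\overline c)$.
\end{Lemma}
\begin{IEEEproof}
Fix $i\in\{1,\dots,s\}$. Let $k_j:=\lceil N(1-\chi_i/\chi_j)\rceil$ for $i\le j\le s$, and $k_{s+1}:=N$. Note that $k_i=0$. Starting in $\cB$, we apply $\nu_j$ for $k_j\le k<k_{j+1}$. Since $\|\Pi_{j+1}x\|\le\|\Pi_jx\|$, induction on $j$ shows that $\|\Pi_jx_k\|\le C$ for $k_j\le k\le k_{j+1}$. Hence $\|u_k\|\le C$ for all $k$, and equality in \eqref{eq:sub} gives
\begin{align*}
 \E\sum_{k<N}\|u_k\|^2&=\sum_{j=i}^s(k_{j+1}-k_j)e_j+O(1)\\
 &=N(e_i-\chi_ic_i)+O(1).
\end{align*}
The spectral component of $x$ belonging to $\chi_j$ is a linear function of $\Pi_{j-1}x$. It is therefore bounded at time $k_j$ if $j>i$, and it is bounded at time $0$ if $j\le i$. Afterwards it is driven by bounded inputs, so its exponential growth rate is at most $\chi_j$. As $\chi_j(N-k_j)\le\chi_iN$ for $j>i$, we get $\log(1+\|x_N\|)\le\chi_iN+o(N)$. Since $\overline c\ge0$, it follows that $G(x_N)\le\overline c\,\chi_iN+o(N)$. This proves the lemma if $\tilde\ell=0$.

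In general, take a noise-free trajectory $\xi_k$ with $\xi_0=0$, with $\xi_{n_x}\in E_1\setminus\{0\}$, and with zero input from time $n_x$ on. Then $\|\xi_k\|\to\infty$ at the exponential rate $\chi_1\le\chi_i$. For fixed $q\in\mathbb N$, the processes $x_k+l\xi_k$, $l=1,\dots,q$, satisfy the same estimates for the energy and the terminal cost. For each $k$ and each noise sequence, at most one of them has norm less than $\|\xi_k\|/2$. By Assumption~\ref{as:lq}(c), the mean over $l$ of $\E\sum_{k<N}|\tilde\ell|$ is thus at most $CN/q+o(N)$, with $C$ independent of $q$. As $V_N$ is at most the mean cost of these processes, letting $N\to\infty$ and then $q\to\infty$ completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lq}]
Note that $c>c^\star$ is equivalent to $\Gamma(c)>\ell^\star$, and $c<c^\star$ to $\Gamma(c)<\ell^\star$.

(i) Choose $\eta>0$ so small that $\gamma_0:=\ell^\star+4\eta$ satisfies $c_i+(\gamma_0-e_i)/\chi_i<\underline c$ for all $i\ge1$. Take $S$ from Lemma~\ref{lem:storage} with $3s\eps=\eta$. If $\gamma_0\le0$, all $\kappa_j$ vanish. Otherwise $\sum_j\kappa_j=c_i+(\gamma_0-e_i)/\chi_i<\underline c$, where $i\ge1$ is the first index with $e_i<\gamma_0$. In both cases \eqref{eq:S1} shows that $G-S$ is bounded from below. For $\lambda=-S$ and $\gamma=\ell^\star+\eta$ we have $L=\cL S+\tilde\ell-\gamma$, and \eqref{eq:S2} gives
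\begin{equation}\label{eq:Lu}
 \big|L(x,u)-\|u\|^2\big|\le C(1+\|u\|).
\end{equation}
Hence $L\ge\eta$ for large $\|u\|$. For bounded $u$ and large $\|x\|$ we have $L\ge2\eta+\tilde\ell\ge\eta$. So Assumption~\ref{as:struct} holds for all large $R$.

We check Assumption~\ref{as:tech}. Part (a) follows from \eqref{eq:Lu}. Since $A^{-1}$ is Schur stable and $x=A^{-1}(z-Bu)$, there are a suitably scaled inner product norm $|\cdot|_*$ and $\rho_*\in(0,1)$ with
\begin{equation}\label{eq:back}
 |x|_*^2\le\rho_*|z|_*^2+\tfrac12\|u\|^2.
\end{equation}
For $\vartheta\in(0,\frac12]$ let $\underline H(x):=(1-\vartheta)\|x\|^2+\vartheta|x|_*^2$. By \eqref{eq:id}, \eqref{eq:Lu} and \eqref{eq:back},
\begin{multline*}
 L(x,u)+\underline H(x^+)-\underline H(x)\\
 \ge\tfrac\vartheta2\|u\|^2+\vartheta(1-\rho_*)|z|_*^2-C(1+\|u\|+\|z\|).
\end{multline*}
As $\|x\|^2\le\|u\|^2+\|z\|^2$, this is nonnegative for large $\|x\|$, which gives (b).

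Under the feedback $v=0$ we have $x_k=F^kx+O(1)$. So a fixed ball is reached after $T=O(\log(2+\|x\|))$ steps, with $\E\sum_{k<T}\|u_k\|^2\le\|x\|^2+Te_0$ and $\sum_{k<T}\|u_k\|\le C(\|x\|+T)$. Hence (c) holds with $\overline H(x)=\|x\|^2+C(1+\|x\|)$.

By \eqref{eq:id}, the premise of (d) implies
\[
 \|v\|^2+\|Bv\|^2\le\vartheta\|z\|^2+C(1+\|x\|+\|v\|).
\]
With $\|z\|^2\le2\|x\|^2+2\|Bv\|^2$ we obtain $\|v\|\le2\sqrt\vartheta\,\|x\|+C$. Since $x^+=Fx+Bv+w$, part (d) holds if $F$ is a strict contraction in $|\cdot|_\diamond$ and $\vartheta$ is small enough. Now Theorem~\ref{thm:general} applies.

(ii) This follows from Lemma~\ref{lem:escape} and Proposition~\ref{prop:growth}(ii).

(iii) The upper bound follows from \eqref{eq:limsup} and Lemma~\ref{lem:escape}. If $\ell^\star<\Gamma(c)$, the claim follows from (i) and Proposition~\ref{prop:growth}(i). Otherwise we replace $\tilde\ell$ by $\tilde\ell-t/(1+\|x\|)$ with $t\ge0$. This decreases $V_N$ and preserves Assumption~\ref{as:lq} and $\Gamma$. The new optimal average cost is Lipschitz in $t$ and tends to $-\infty$ as $t\to\infty$. Given $\eps>0$, it thus equals $\Gamma(c)-\eps$ for some $t$. The first case, applied to this problem, yields $V_N/N\ge\Gamma(c)-\eps-o(1)$ uniformly on bounded sets.

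The statements under Assumption~\ref{as:iss} follow from Proposition~\ref{prop:growth}. Finally, let $\tilde\ell=0$. By \eqref{eq:id} we have $\ell^\star=e_0$, and $h=Q_0$ gives $L^\star=\|v\|^2+\|Bv\|^2$. Since $F$ is Schur stable, Assumption~\ref{as:iss} holds with $\mu^\star=\nu_0$ and $\cA=\{\sum_{k\ge0}F^kw_k:w_k\in\cW\}$. Moreover, $(e_0-e_i)/\chi_i\le c_0-c_i$ with equality for $i=1$, so $c^\star=c_0$.
\end{IEEEproof}

\subsection{Relation to the deterministic condition}

The structural condition for practical stability in \cite{GZ} asks for a continuous $\lambda$ and $\alpha\in\mathcal K$ such that $\Vf+\lambda$ is bounded from below and
\begin{equation}\label{eq:gz}
 \ell_0(x,u)+\lambda(x)-\lambda(z)\ge\alpha(\|x\|),
\end{equation}
where $z$ is the noise-free successor. Theorem~\ref{thm:lq} provides a converse.

\begin{Corollary}\label{cor:gz}
In the setting of Theorem~\ref{thm:lq} with $\tilde\ell=0$, this condition holds if and only if $\underline c>0$. If $\underline c=\overline c$, it holds if and only if $\Vf$ is stabilizing for every centered, compactly supported noise with sufficiently small nonzero covariance.
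\end{Corollary}
\begin{IEEEproof}
We use the normal form. Let $\lambda=-S$ satisfy the condition. For $u=0$, \eqref{eq:gz} reads $S(Ax)\ge S(x)+\alpha(\|x\|)$. The points $A^{-k}x$, $k\ge1$, tend to $0$, and at least $\log\|x\|/\log\|A\|-1$ of them have norm at least one. Summing along them gives $\underline c\ge\alpha(1)/\log\|A\|>0$.

Conversely, let $0<\delta<\min\{2\rho_*,\underline c/2\}$ and $S(x)=\delta\log(1+|x|_*^2)$. Then $G-S$ is bounded from below. By \eqref{eq:back}, we have $1+|x|_*^2/\rho_*\le(1+|z|_*^2)\exp(\|u\|^2/(2\rho_*))$. Hence
\[
 \|u\|^2+S(z)-S(x)\ge\delta\log\frac{1+|x|_*^2/\rho_*}{1+|x|_*^2},
\]
and the right-hand side is of class $\mathcal K$ in $|x|_*$. The last claim follows because $c^\star$ in \eqref{eq:formula} is linear in $\Sigma$ and, as $P_0\succ P_s$, positive for $\Sigma\ne0$.
\end{IEEEproof}

\subsection{Results for superlinear dynamics}

The logarithm in Theorem~\ref{thm:lq} measures the time needed to escape to $x$. If the escape is faster, the threshold grows more slowly.

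\begin{theorem}\label{thm:poly}
Let $x^+=g(x)+u+w$ and $\ell(x,u)=\|u\|^2$. Assume that $g$ is continuous and that $a_1\|x\|^d\le\|g(x)\|\le a_2\|x\|^d$ for large $\|x\|$, where $a_1,a_2>0$ and $d>1$. Let $\Vf$ be bounded from below and
\[
 \tau(x):=\frac{\log\log(3+\|x\|)}{\log d}.
\]
(i) If $\liminf_{\|x\|\to\infty}\Vf(x)/\tau(x)>\ell^\star$, then \eqref{eq:contr} holds and $\Vf$ is confining.

\noindent(ii) If $\limsup_{\|x\|\to\infty}\Vf(x)/\tau(x)<\ell^\star$, then no nonempty bounded set is invariant for long horizons.

\noindent Under Assumption~\ref{as:iss}, $\Vf$ is stabilizing in case (i) and not stabilizing in case (ii).
\end{theorem}
\begin{IEEEproof}
The feedback $u=-g(x)$ shows that $0\le\ell^\star<\infty$. The function $\tau$ is Lipschitz, its gradient vanishes at infinity, and $\tau(g(x))-\tau(x)\to1$ as $\|x\|\to\infty$. Hence $\tau$ satisfies \eqref{eq:S2}, and $\tau(x^+)-\tau(x)\to1$ as $\|x\|\to\infty$, uniformly for bounded $u$ and $w\in\cW$.

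(i) Choose $\ell^\star<\gamma<c<\liminf\Vf/\tau$ and $\lambda=-c\tau$. Then \eqref{eq:Lu} holds, and Assumptions~\ref{as:struct} and \ref{as:tech}(a) follow as before. Let $z=g(x)+u$ and $\underline H=\frac13\|g\|^2$. From $\|g(x)\|^2\le2\|u\|^2+2\|z\|^2$ we get
\begin{multline*}
 L(x,u)+\underline H(x^+)-\underline H(x)\\
 \ge\tfrac13\|u\|^2+\tfrac13\|g(z+w)\|^2-\tfrac23\|z\|^2-C(1+\|u\|).
\end{multline*}
This is nonnegative if $\|u\|+\|z\|$ is large, and hence if $\|x\|$ is large, which gives (b). The control $u=-g(x)$ gives (c) with $T=1$ and $\overline H=\|g\|^2+C(1+\|g\|)$. Inserting $\|u\|^2\ge\|g(x)\|^2-2\|z\|\|g(x)\|$ into the premise of (d) yields
\[
 \|z\|^{2d}\le C(1+\|z\|)(1+\|x\|)^d.
\]
Thus $\|z\|\le C(1+\|x\|)^{d/(2d-1)}$. The exponent is less than one, so (d) holds with $\rho=\frac12$, and Theorem~\ref{thm:general} applies.

(ii) For $u\equiv0$ and each $\eps>0$ there is $C$ with $\tau(x_{k+1})\le\max\{\tau(x_k)+1+\eps,\,C\}$. So $\tau(x_N)\le N+o(N)$, uniformly for bounded initial states, and \eqref{eq:limsup} is strict. This claim and the remaining ones now follow from Proposition~\ref{prop:growth}.
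\end{IEEEproof}

\section{Illustrative examples}\label{sec:example}

In Example~\ref{ex:scalar} we have $P_-=0$, $P_0=3$ and $\chi_1=\log2$. By Theorem~\ref{thm:lq}, the terminal cost $a\log(1+x^2)$ is stabilizing for $a>3\sigma^2/(2\log2)$ and not stabilizing for $0\le a<3\sigma^2/(2\log2)$. Without noise, every $a>0$ works.

The intermediate Riccati solutions appear in dimension two. Consider
\[
 x^+=\begin{pmatrix}2&0\\0&4\end{pmatrix}x+u+w,\qquad\ell(x,u)=\|u\|^2,
\]
with $\Sigma=I$ and $\Vf(x)=a\log_2(1+\|x\|)$, $a\ge0$. Here $P_0=\mathrm{diag}(3,15)$, $P_1=\mathrm{diag}(0,15)$ and $P_2=0$, so that
\[
 \lim_{N\to\infty}V_N(x)/N=\min\{18,\ a+7.5,\ 2a\}.
\]
The threshold is $a=10.5$. It cannot be found by comparing the four time-invariant Riccati feedbacks, whose total costs per step tend to $18$, $15+a$, $3+2a$ and $2a$. For $9<a<10.5$ the stabilizing feedback is the best of the four, and yet the terminal cost is not stabilizing. It is cheaper to release the slow mode at once and the fast mode in the middle of the horizon.

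Finally, we add centered noise of variance $\sigma^2>0$ to the nonlinear example of \cite{GZ}, in which $g(x)=2x+x^3+1$ and $\ell(x,u)=u^2$. Let $\bar x$ be the fixed point of $g$. Since $g'\ge2$,
\begin{align*}
 u^2+3\,\E(x^+-\bar x)^2&\ge\tfrac34(g(x)-\bar x)^2+3\sigma^2\\
 &\ge3(x-\bar x)^2+3\sigma^2,
\end{align*}
so $\ell^\star\ge3\sigma^2>0$. By Theorem~\ref{thm:poly}, the threshold for confinement is $\ell^\star\log\log|x|/\log3$.

In both scalar examples, the closed loops below the threshold have no ultimate bound that is valid for all long horizons. Indeed, $z_N(x):=g(x)+\mu_N(x)$ minimizes $(z-g(x))^2+\E V_{N-1}(z+w)$, and $g$ is strictly increasing. Comparing the minimizers at two states shows that $z_N$ is nondecreasing. For every $r>0$, the interval $[-r,r]$ fails to be invariant for arbitrarily large $N$. For such $N$ there is $w\in\cW$ with $z_N(r)+w>r$ or $z_N(-r)+w<-r$. Under this constant disturbance, the closed loop \eqref{eq:cl} started at $r$ or $-r$, respectively, never enters $(-r,r)$.

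\section{Conclusions}\label{sec:conclusion}

Under bounded noise, a terminal cost has to compensate for more than the required supply. It must also outweigh the cost of noise rejection that a diverging prediction saves. For controllable linear quadratic problems with an antistabilizing Riccati solution, this raises the stability threshold by $c^\star\log\|x\|$, with $c^\star$ from \eqref{eq:formula}. For two nonlinear classes we have obtained the exact threshold for confinement, which under Assumption~\ref{as:iss} is also the threshold for semiglobal practical asymptotic stability. Our results do not cover terminal costs with $\underline c\le c^\star\le\overline c$, nor noise with unbounded support.

\begin{thebibliography}{99}

\bibitem{Ag} S.~Agmon, \emph{Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations}. Princeton University Press, 1982.

\bibitem{ABK} A.~Arapostathis, V.~S. Borkar, and K.~S. Kumar, ``Convergence of the relative value iteration for the ergodic control problem of nondegenerate diffusions under near-monotone costs,'' \emph{SIAM J. Control Optim.}, vol.~52, pp.~1--31, 2014.

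\bibitem{CM} R.-R. Chen and S.~Meyn, ``Value iteration and optimization of multiclass queueing networks,'' \emph{Queueing Systems}, vol.~32, pp.~65--97, 1999.

\bibitem{Gr13} L.~Gr\"une, ``Economic receding horizon control without terminal constraints,'' \emph{Automatica}, vol.~49, pp.~725--734, 2013.

\bibitem{GG18} L.~Gr\"une and R.~Guglielmi, ``Turnpike properties and strict dissipativity for discrete time linear quadratic optimal control problems,'' \emph{SIAM J. Control Optim.}, vol.~56, pp.~1282--1302, 2018.

\bibitem{GP17} L.~Gr\"une and J.~Pannek, \emph{Nonlinear Model Predictive Control}, 2nd~ed. Springer, 2017.

\bibitem{GZ} L.~Gr\"une and M.~Zanon, ``Stabilization of strictly pre-dissipative nonlinear receding horizon control by terminal costs,'' \emph{Automatica}, vol.~187, 112870, 2026. We refer to the preprint, arXiv:2412.13538.

\bibitem{LR} P.~Lancaster and L.~Rodman, \emph{Algebraic Riccati Equations}. Oxford University Press, 1995.

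\bibitem{LSM} M.~Lladser and J.~San Mart\'in, ``Domain of attraction of the quasi-stationary distributions for the Ornstein--Uhlenbeck process,'' \emph{J. Appl. Probab.}, vol.~37, pp.~511--520, 2000.

\bibitem{SOFBG} J.~Schie{\ss}l, R.~Ou, T.~Faulwasser, M.~H. Baumann, and L.~Gr\"une, ``Turnpike and dissipativity in generalized discrete-time stochastic linear-quadratic optimal control,'' arXiv:2309.05422, 2023.

\bibitem{SSOBFG} J.~Schie{\ss}l, H.~Selder, R.~Ou, M.~H. Baumann, T.~Faulwasser, and L.~Gr\"une, ``Stability and performance of stochastic economic MPC -- Stochastic characterization of the closed-loop asymptotics,'' arXiv:2510.19416, 2025.

\bibitem{Wi71} J.~C. Willems, ``Least squares stationary optimal control and the algebraic Riccati equation,'' \emph{IEEE Trans. Automat. Control}, vol.~16, pp.~621--634, 1971.

\bibitem{Wi72} J.~C. Willems, ``Dissipative dynamical systems, Part I: General theory,'' \emph{Arch. Rational Mech. Anal.}, vol.~45, pp.~321--351, 1972.

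\bibitem{ZG} M.~Zanon and L.~Gr\"une, ``Stabilization of strictly pre-dissipative receding horizon linear quadratic control by terminal costs,'' arXiv:2501.03691, 2025.

\end{thebibliography}

\end{document}
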